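\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,braket}
\usepackage[colorlinks]{hyperref}

\newtheorem{thr}{Theorem}
\newtheorem{lmm}{Lemma}
\newtheorem{cor}{Corollary}
\newtheorem{prp}{Proposition}
\newtheorem{dff}{Definition}

\newcommand{\lea}{<^+}
\newcommand{\gea}{>^+}
\newcommand{\K}{\mathbf{K}}
\newcommand{\I}{\mathbf{I}}
\newcommand{\D}{\mathbf{D}}
\newcommand{\E}{\mathbf{E}}
\newcommand{\dd}{\mathbf{d}}
\newcommand{\ut}{\mathbf{t}_\sigma}
\newcommand{\ch}{\mathcal{H}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\code}[1]{\langle #1\rangle}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\Img}{Image}

\title{Which Sets of Quantum States Must Contain Outliers?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The image of a large projector contains an outlying quantum state, unless the projector has high information with the halting sequence. We ask what an arbitrary shape forces. Fix an invertible, finitely described source and a compact semialgebraic set of pure states. Relative to these data, we find the least possible size of the largest outlier in a rotated copy of the set that has $k$ bits of halting information. The answer compares the widths of the set with the compression errors of the source. It is accurate up to terms logarithmic in $k$ and doubly logarithmic in the inverse of the least eigenvalue of the source. In particular, orthogonality forces exponentially smaller outliers than distinctness does for strings. For $n$ copies of a fixed mixed qubit and a fixed error, the largest outlier in the best non-exotic Schumacher codebook has deficiency $\log n\pm O(1)$.
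\end{abstract}

\section{Introduction}

Randomness deficiency scores the disagreement between one observation and a model. For a pure state $\ket\phi$ and a source with density matrix $\sigma$, G\'acs \cite{Gacs01} defined it as
$$\dd(\ket\phi|\sigma)=\log\bra\phi\ut\ket\phi,$$
where $\ut$ is the universal lower computable $\sigma$-test. States with a high score are called outliers.

For strings, cardinality alone forces outliers. A set of $2^m$ strings has a member of deficiency about $m$, unless the set is exotic, meaning that it has high information with the halting sequence $\ch$ \cite{Epstein21,Epstein22}. The closest work to ours is Epstein's quantum version \cite{EpsteinQO}. It says that for a projector $P$ of rank $2^m$ on $n$ qubits, the image of $P$ has a state of deficiency at least $3m-2n-\I(\code P;\ch)$, up to logarithmic terms. A companion paper \cite{EpsteinEL} finds simple states in such images. Both results concern whole subspaces, and neither has a converse.

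Two sets of strings of equal size differ by a relabelling. Sets of quantum states also have a shape. A subspace, a basis of that subspace, and the orbit of a Hamiltonian are not related by any unitary. Which feature of the shape produces outliers, and how much halting information is needed to avoid them?

Theorem \ref{thr:main} answers this for all invertible sources with algebraic entries and all compact semialgebraic sets $S$ of pure states defined over the rationals. Relative to $\sigma$ and $S$, consider the rotations of $S$ with $k$ bits of halting information. Up to error terms given in the theorem, the least value of their maximum deficiency is
$$\Phi(k)=\log\max_{j}\
\frac{\displaystyle\min_{\operatorname{rank}E=j}\Big(\max_{\phi\in S}\bra\phi E\ket\phi+2^{-k}\,\E\max_{\phi\in S}|\bra gE\ket\phi|^2\Big)}
{\displaystyle\min_{\operatorname{rank}E=j}\Tr\sigma E}.$$
Here $E$ ranges over projectors and $g$ is a Gaussian vector. The right side is purely geometric. Its Gaussian term accounts for outliers that halting information can remove, and its other term for outliers that no rotation avoids.

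If the source keeps half of its mass outside every subspace of the dimension spanned by $S$, the formula reduces to one number. The squared Gaussian width of $S$ then takes the place of cardinality (Corollary \ref{cor:width}). The sphere of a $2^m$-dimensional subspace forces deficiency $m$, while a basis of it forces only $\log m$. This changes the picture of Schumacher compression in \cite{EpsteinQO}. The code space has large outliers, but the codewords can be chosen to avoid them (Theorem \ref{thr:schu}). For general sources no single number suffices, as every curve with slopes $0$ and $-1$ occurs as $\Phi$, to logarithmic precision (Theorem \ref{thr:curves}).

Our lower bound combines the random rank one tests of \cite{EpsteinQO} with the batching of an enumerable semimeasure in \cite[Theorem 7]{Epstein22}. Related covering arguments are in \cite{Levin16,MSV12}. Most of the new work is in the converse. It cuts the spectrum of $\sigma$ into random blocks, fits $S$ to the part of $\ut$ that $k$ bits reveal, and rotates $S$ randomly against the rest. Approximating a universal matrix from the leading bits of its trace is a device from \cite[Theorem 8]{Gacs01}.

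\section{Conventions}
\label{sec:conv}

Logarithms are binary. The symbols $\lea$ and $\gea$ denote inequalities up to an additive constant, and $C$ denotes an absolute constant that may change between lines. Prefix complexity is $\K$, and $\I(x;\ch)=\K(x)-\K(x|\ch)$. An elementary probability has finite support and rational values. Following \cite{Gacs01}, elementary vectors and matrices have algebraic entries, so their spectral decompositions can be computed exactly. We work in $\CC^N$, where $N=2^n$ for $n$ qubits. The operator norm is $\|\cdot\|$.

A \emph{source} is an invertible elementary density matrix $\sigma$. Its eigenvalues are $s_1\geq\dots\geq s_N>0$, with elementary orthonormal eigenvectors $e_1,\dots,e_N$. Let $P_c$ project onto the span of $e_1,\dots,e_c$, and let
$$\varepsilon_c=\Tr\sigma(I-P_c)=s_{c+1}+\dots+s_N.$$
This is the least mass that a code space of dimension $c$ can miss.

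A \emph{test} is a matrix $T\geq0$ with $\Tr\sigma T\leq1$. It is lower computable if it is the limit of a computable nondecreasing sequence of elementary tests. The universal test $\ut$ is lower computable, and $O(1)\ut\geq2^{-\K(x)}T_x$ for each uniformly lower computable family of tests $T_x$. When a statement is relativized to some data, all algorithms receive the data, including those that define $\K$, $\I$ and $\ut$. Implicit constants do not depend on the data. The data always include $\sigma$.

An \emph{elementary set} $S$ is a nonempty compact set of unit vectors, given by a first order formula $\code S$ over the real field. Examples are finite sets of elementary states, spheres of elementary subspaces, and the set of product states. By Tarski's decision procedure, such formulas can be recognized, and maxima of semialgebraic functions over them can be computed. A \emph{copy} of $S$ is an elementary set of the form $US$, with $U$ unitary. We write
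$$\D(S|\sigma)=\max_{\phi\in S}\dd(\ket\phi|\sigma).$$

Let $g$ be a standard complex Gaussian vector, so $\E\ket g\bra g=I$. For a compact set $S$ of vectors, a matrix $A\geq0$, and $k\in\N\cup\{\infty\}$, put
$$R_S(A)=\max_{\phi\in S}\bra\phi A\ket\phi,\qquad
W_S(A)=\E\max_{\phi\in S}|\bra gA^{1/2}\ket\phi|^2,\qquad
\Gamma^k_S(A)=R_S(A)+2^{-k}W_S(A).$$
Thus $\D(S|\sigma)=\log R_S(\ut)$. We call $W(S)=W_S(I)$ the squared Gaussian width of $S$.

\begin{dff}[Outlier Profile]
Let the elementary set $S$ span $r$ dimensions. Let $\gamma^k_c$ be the minimum of $\Gamma^k_S(E)$ over projectors $E$ of rank $N-c$. Define
$$\Phi(k)=\log\max_{0\leq c<r}\frac{\gamma^k_c}{\varepsilon_c},\qquad
L=\lceil\log(1/\varepsilon_{r-1})\rceil+3.$$
\end{dff}

Since $\gamma^k_c=0$ for $c\geq r$, this is the formula of the introduction. The number $\gamma_c^\infty$ is the squared Kolmogorov $c$-width of $S$. All copies of $S$ have the same profile. Also $\Phi\geq0$ and $\Phi(k)-1\leq\Phi(k+1)\leq\Phi(k)$. For elementary $S$ and $A$, the real $W_S(A)$ is computable by numerical integration. Minimizing over finite nets of projectors shows that $\Phi(k)$ is computable from $\sigma$, $\code S$ and $k$.

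We use three standard facts.
\begin{itemize}
\item[(G1)] If $p$ is a seminorm and $\xi$ is a centered Gaussian vector, then $\E p(\xi)^4\leq C(\E p(\xi))^4$ \cite[Corollary 3.2]{LT91}.
\item[(G2)] If centered real Gaussian processes satisfy $\E(X_u-X_v)^2\leq\E(Y_u-Y_v)^2$ for all $u,v$, then $\E\sup X_u\leq\E\sup Y_u$. This is the Sudakov--Fernique inequality \cite[Chapter 7]{Versh18}.
\item[(G3)] For $M$ vectors $x_i$ of norm at most $1$, a union bound gives $\E\max_i|\braket{g|x_i}|^2\leq1+\ln M$. For orthonormal vectors the expectation is $1+\frac12+\dots+\frac1M$.
\end{itemize}

\begin{lmm}\label{lmm:basic}
$\Gamma^k_S(A)$ depends only on the compression of $A$ to the span of $S$. It is monotone and positively homogeneous in $A$, and $\Gamma^k_S(A_1+\dots+A_l)\leq l\sum_i\Gamma^k_S(A_i)$.
\end{lmm}
\begin{proof}
These properties are clear for $R_S$. The law of the process $\phi\mapsto\bra gA^{1/2}\ket\phi$ on $S$ is determined by the compression of $A$. The process for a sum of matrices has the law of a sum of independent processes for the summands. For $W_S$, monotonicity now follows from Jensen's inequality, and the last claim from Cauchy--Schwarz.
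\end{proof}

The next lemma is Chevet's inequality \cite{Chevet78}, transferred to unitaries by the comparison of Marcus and Pisier \cite{MP81}. We include the proof of the form we need.

\begin{lmm}\label{lmm:chevet}
For a Haar random unitary $V$ of $\CC^d$, compact $S\subset\CC^d$, and $T\geq0$,
$$\E R_{VS}(T)\leq\frac Cd\big(R_S(I)\Tr T+W(S)\|T\|\big).$$
\end{lmm}
\begin{proof}
Let $a^2=R_S(I)$ and $b^2=\|T\|$. Let $G$ be a $d\times d$ standard complex Gaussian matrix. The seminorm $p(G)=\max_{x\in S}\|T^{1/2}Gx\|$ is the maximum of $\operatorname{Re}\bra yG\ket x$ over $x\in S$ and $y$ in the image of the unit ball under $T^{1/2}$. The increments of this process have variance
$$\tfrac12\|yx^*-y'x'^*\|_{\rm HS}^2\leq a^2\|y-y'\|^2+b^2\|x-x'\|^2.$$
Compare it with $\sqrt2\operatorname{Re}(a\braket{g|y}+b\braket{g'|x})$, where $g'$ is an independent copy of $g$. By (G2), $\E p(G)\leq\sqrt2(a\sqrt{\Tr T}+b\sqrt{W(S)})$.

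In the polar decomposition $G=V|G|$, the factor $V$ is Haar random and independent of $|G|$, and $\E|G|=\lambda I$ for a scalar $\lambda$. Since $\E\Tr|G|^2=d^2$ and $\E\Tr|G|^4=2d^3$, H\"older's inequality gives $\lambda^2\geq d/2$. By Jensen's inequality and (G1), $\lambda^2\E p(V)^2\leq\E p(G)^2\leq C(\E p(G))^2$.
\end{proof}

\section{Results}

\begin{thr}\label{thr:main}
Relativized to a source $\sigma$ and an elementary set $S$, the following hold for all $k\in\N$.
\begin{enumerate}
\item[(a)] Every copy $S'$ of $S$ with $\I(\code{S'};\ch)\leq k$ has $\D(S'|\sigma)\geq\Phi(k)-O(\log(k+2))$.
\item[(b)] Some copy $S'$ has $\I(\code{S'};\ch)\lea k$ and $\D(S'|\sigma)\leq\Phi(k)+5\log L+O(\log(k+2))$.
\item[(c)] Every copy $S'$ has $\D(S'|\sigma)\gea\Phi(\infty)$, and some copy has $\D(S'|\sigma)\lea\Phi(\infty)+2\log L$.
\end{enumerate}
\end{thr}

For $\sigma=\rho^{\otimes n}$ with $\rho$ fixed, $L=O(n)$. Proposition \ref{prp:error} shows that a term of order $\log L$ is needed in (b). The proof rests on four lemmas. The first supplies the lower bound.

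\begin{lmm}\label{lmm:cover}
Let $A_0,A_1,\dots$ be elementary tests computed by a fixed algorithm. Every elementary set $S$ with $\I(\code S;\ch)\leq k$ has $\D(S|\sigma)\geq\log\Gamma^k_S(A_k)-O(\log(k+2))$.
\end{lmm}
\begin{proof}
Write $A=A_k$. Universality gives $\D(S|\sigma)\gea\log R_S(A)-\K(k)$. It remains to treat the term $2^{-k}W_S(A)$, so we consider only sets with $W_S(A)>0$. Their codes can be enumerated.

Let $\xi=A^{1/2}g$. By (G1) and the Paley--Zygmund inequality, there is an absolute rational $p>0$ such that $\max_{\phi\in S}|\braket{\xi|\phi}|^2>W_S(A)/2$ with probability at least $p$. Say that a vector $\xi$ \emph{catches} $S$ if this inequality holds and $\bra\xi\sigma\ket\xi<2/p$. Since $\E\bra\xi\sigma\ket\xi=\Tr\sigma A\leq1$, each set is caught with probability at least $p/2$. Catching is an open condition on $\xi$, and it is semidecidable for elementary $\xi$.

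For $q\in\N$ we build a test $T_{k,q}$ in rounds, starting from $0$ with no codes marked. Approximate the weights $2^{-\K(\code S)}$ from below. A round starts when finitely many unmarked codes are seen to have total weight above $2^{-q}$. By averaging and openness, some elementary $\xi$ catches a subfamily of them of weight above $p2^{-q-1}$. Find such a vector and subfamily by search. Mark the subfamily, and add $p^22^{-q-2}\ket\xi\bra\xi$ to $T_{k,q}$.

The total weight is at most $1$, so there are at most $2^{q+1}/p$ rounds. Hence
$$\Tr\sigma T_{k,q}\leq(2^{q+1}/p)\,(p^22^{-q-2})\,(2/p)=1.$$
So the $T_{k,q}$ are uniformly lower computable tests, and every marked set has
$$\D(S|\sigma)\gea\log W_S(A)-q-\K(k,q).$$

The codes that are never marked have total weight at most $2^{-q}$, or another round would start. Their weights, multiplied by $2^q$, form a semimeasure computable from $\ch$, $k$ and $q$. By the coding theorem, each such code has $\I(\code S;\ch)\gea q-\K(k,q)$. For a suitable $q=k+O(\log(k+2))$ this forces $\I(\code S;\ch)>k$. The set in the statement is therefore marked.
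\end{proof}

The second lemma removes computability from the converse. Call a matrix $\Delta\geq0$ \emph{$k$-small} if $\Tr\sigma\Delta\leq2^{-k}$. Since $\sigma$ is invertible, these matrices form a compact set.

\begin{lmm}\label{lmm:select}
Let a fixed algorithm enumerate a family $\mathcal C$ of elementary sets and compute a function $v>0$ with $v(k)\leq2v(k+1)$. Suppose that for every $k\in\N$ and elementary test $T$ there is an elementary probability $Q$ on $\mathcal C$ with
\begin{equation}\label{eq:goal}
\E_{S\sim Q}R_S(T+\Delta)<v(k)\quad\text{for all $k$-small }\Delta.
\end{equation}
Then for every $k$, some $S\in\mathcal C$ has $\I(\code S;\ch)\lea k$ and $\D(S|\sigma)\leq\log v(k)+O(\log(k+2))$.
\end{lmm}
\begin{proof}
Let $j=\max\{0,k-\lceil2\log(k+2)\rceil\}$ and $b=\lceil2^j\Tr\sigma\ut\rceil-1$. Then $0\leq b<2^j$, so $\K(j,b)\lea k$. Given $j$ and $b$, approximate $\ut$ until an elementary test $T\leq\ut$ with $\Tr\sigma T>b2^{-j}$ appears. The matrix $\ut-T$ is $j$-small. Search for a $Q$ that satisfies \eqref{eq:goal} with $j$ in place of $k$. This is possible because the maximum over $\Delta$ is computable by Tarski's procedure. Thus $\K(Q)\lea k$ and $\E_QR_S(\ut)<v(j)$.

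Kraft's inequality gives $\E_Q[2^{-\K(\code S|\ch)}/Q(\code S)]\leq1$. By two uses of Markov's inequality, some $S$ in the support of $Q$ has both $R_S(\ut)\leq3v(j)$ and $\K(\code S|\ch)\geq-\log Q(\code S)-\log3$. Since $\K(\code S)\lea\K(Q)-\log Q(\code S)$, this set has $\I(\code S;\ch)\lea k$. Finally, $v(j)\leq2^{k-j}v(k)$.
\end{proof}

The third lemma protects a set against an unknown matrix $\Delta$, while preserving its position with respect to a known matrix $T$.

\begin{lmm}\label{lmm:block}
Let $T\geq0$ act on $\CC^d$, let $\theta>0$ satisfy $\theta d\geq\Tr T$, and let $k\in\N$. There is a random unitary $V$ such that for all compact $S\subset\CC^d$ and all $\Delta\geq0$,
$$\E R_{VS}(T+\Delta)\leq C(1+\delta)\,\Gamma^k_S(T+\theta I),\qquad\text{where }\delta=\frac{2^k\Tr\Delta}{\theta d}.$$
\end{lmm}
\begin{proof}
Put $u=2^{-k}\theta d$ and $X=T+\Delta$. Note that $\|\Delta\|\leq\Tr\Delta=\delta u$. If $d\leq2^{k+1}$, then $X\leq T+2\delta\theta I$, and we take $V=I$.

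Otherwise let $F$ be the spectral projector of $T$ for eigenvalues above $u$, and let $F'=I-F$. The rank of $F$ is at most $\Tr T/u\leq2^k<d/2$. Let $V$ be the identity on $\Img(F)$ and Haar random on $\Img(F')$. We have $X\leq2FXF+2F'XF'$.

The matrix $FXF$ is unaffected by $V$, and $FXF\leq FTF+\delta uF\leq(1+\delta)T$. The matrix $F'XF'$ has norm at most $(1+\delta)u$ and trace at most $(1+\delta)\theta d$. Apply Lemma \ref{lmm:chevet} to the set $F'S$ in $\Img(F')$, which has dimension at least $d/2$. This gives
$$\E R_{VS}(F'XF')\leq C(1+\delta)\theta\big(R_S(F')+2^{-k}W_S(F')\big)=C(1+\delta)\Gamma^k_S(\theta F').$$
Both $T$ and $\theta F'$ are at most $T+\theta I$, so Lemma \ref{lmm:basic} finishes the proof.
\end{proof}

The fourth lemma shows that the profile controls how well $S$ can be fitted to any one matrix.

\begin{lmm}\label{lmm:fit}
Let $k\in\N\cup\{\infty\}$ and $\varepsilon_a\leq\varepsilon_{r-1}/2$. Let $A\geq0$ be supported on $\Img(P_a)$. There is a unitary $U$ with $US\subset\Img(P_a)$ and $\Gamma^k_{US}(A)\leq4L^22^{\Phi(k)}\Tr\sigma A$.
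\end{lmm}
\begin{proof}
Let $Y$ be the span of $S$. For $c<r$, the image of a projector attaining $\gamma^k_c$ meets $Y$ in dimension at least $r-c$. So there is a projector $E_c$ of rank $r-c$ inside $Y$ with $\Gamma^k_S(E_c)\leq\gamma^k_c$.

Group the numbers $0\leq c<r$ by the value of $\lfloor\log(1/\varepsilon_c)\rfloor$. There are at most $L$ groups. Let $B=\sum2E_c/\varepsilon_c$, where $c$ runs over the least members of the groups. By Lemma \ref{lmm:basic}, $\Gamma^k_S(B)\leq2L^22^{\Phi(k)}$. Let $\beta_1\leq\dots\leq\beta_r$ be the eigenvalues of $B$ on $Y$. If $c'$ is the least member of the group of $c$, then
$$\beta_{c+1}\geq\beta_{c'+1}\geq2/\varepsilon_{c'}\geq1/\varepsilon_c.$$

The hypothesis implies $a\geq r$. Let $\alpha_1\leq\dots\leq\alpha_a$ be the eigenvalues of $A$ on $\Img(P_a)$. For $c<r$ we have $A\geq\alpha_{c+1}E$, where $E\leq P_a$ is a projector of rank $a-c$. Any such projector has $\Tr\sigma E\geq s_{c+1}+\dots+s_a=\varepsilon_c-\varepsilon_a\geq\varepsilon_c/2$. Therefore
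$$\alpha_{c+1}\leq2\Tr(\sigma A)/\varepsilon_c\leq2\Tr(\sigma A)\,\beta_{c+1}.$$
Let $U$ send the $i$th eigenvector of $B$ to the $i$th eigenvector of $A$, for $i\leq r$. The compression of $U^*AU$ to $Y$ is at most $2\Tr(\sigma A)B$. Since $\Gamma^k_{US}(A)=\Gamma^k_S(U^*AU)$, Lemma \ref{lmm:basic} gives the bound.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thr:main}]
Given $k$, compute some $c<r$ with $\gamma^k_c/\varepsilon_c\geq2^{\Phi(k)-1}$. The test $A_k=(I-P_c)/\varepsilon_c$ has $\Gamma^k_{S'}(A_k)\geq2^{\Phi(k)-1}$ for every copy $S'$. So Lemma \ref{lmm:cover} gives (a). The same choice for $k=\infty$, with $O(1)\ut\geq A_\infty$, gives the first half of (c). For the second half, apply Lemma \ref{lmm:fit} with $k=\infty$, $a=N$ and $A=\ut$, and replace $U$ by a nearby elementary unitary.

For (b), fix $k$ and an elementary test $T$. We construct a random copy that satisfies \eqref{eq:goal}.

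\medskip\noindent\emph{Cutting the spectrum.}
Put $s_{N+1}=0$ and $c_0=0$. Given $c_{i-1}=c$, choose $c_i=a\in\{c+1,\dots,N\}$ with probability
$$(a-c)(s_a-s_{a+1})/\varepsilon_c.$$
Summation by parts shows that these numbers add to $1$. Stop at the first index $h$ with $\varepsilon_{c_h}\leq\varepsilon_{r-1}/2$. For $i\leq h$ let
$$\Pi_i=P_{c_i}-P_{c_{i-1}},\qquad d_i=c_i-c_{i-1},\qquad\eta_i=\varepsilon_{c_{i-1}}.$$
Given that step $i$ is taken from $c_{i-1}=c$,
\begin{equation}\label{eq:flat}
\E[\eta_i\Pi_i/d_i]=\sum_{a>c}(s_a-s_{a+1})(P_a-P_c)=\sigma(I-P_c)\leq\sigma.
\end{equation}
Under the same condition, $\Pr(c_i<j)=\sum_{c<l<j}(s_l-s_j)/\varepsilon_c$ for $j>c$. Hence
$$\E\,\varepsilon_{c_i}=\sum_{j>c}s_j\Pr(c_i<j)\leq\frac1{\varepsilon_c}\sum_{c<l<j}s_ls_j\leq\frac{\varepsilon_c}2.$$
By induction $\E[\mathbf 1_{h\geq L}\,\varepsilon_{c_L}]\leq2^{-L}$. Markov's inequality gives $\Pr(h>L)\leq2^{1-L}/\varepsilon_{r-1}\leq1/4$.

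Let $\theta_i=1/\eta_i+\Tr(T\Pi_i)/d_i$. By \eqref{eq:flat}, $\E\sum_{i\leq\min\{h,L\}}\eta_i\theta_i\leq2L$. So the event
$$\mathcal G=\Big\{h\leq L\ \text{ and }\ \sum_{i\leq h}\eta_i\theta_i\leq8L\Big\}$$
has probability at least $1/2$. From now on we condition on $\mathcal G$.

\medskip\noindent\emph{Fitting the set.}
Let $B_i=\Pi_iT\Pi_i+\theta_i\Pi_i$ and $A=\sum_{i\leq h}B_i$. The $\Pi_i$ are mutually orthogonal and commute with $\sigma$, and $\Tr\sigma\Pi_i\leq\eta_i$. So
$$\Tr\sigma A\leq\Tr\sigma T+\sum_i\eta_i\theta_i\leq9L.$$
Lemma \ref{lmm:fit} gives a set $S_0=US\subset\Img(P_{c_h})$ with $\Gamma^k_{S_0}(A)\leq36L^32^{\Phi(k)}$.

\medskip\noindent\emph{Rotating within blocks.}
On $\Img(\Pi_i)$ take the random unitary $V_i$ of Lemma \ref{lmm:block} for $\Pi_iT\Pi_i$, $\theta_i$ and $k$. Let $V$ be the direct sum of the $V_i$ and the identity on the remaining space. The random set is $VS_0$. Its law does not depend on $\Delta$.

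Let $\Delta$ be $k$-small, and put $\delta_i=2^k\Tr(\Delta\Pi_i)/(\theta_id_i)$. Since $1/\theta_i\leq\eta_i$, inequality \eqref{eq:flat} and $\Pr(\mathcal G)\geq1/2$ give $\E[\sum_{i\leq h}\delta_i\mid\mathcal G]\leq2L$. Every $\phi\in S_0$ has $V\phi=\sum_iV_i\Pi_i\phi$. For fixed blocks, Cauchy--Schwarz and Lemma \ref{lmm:block} give
\begin{align*}
\E_VR_{VS_0}(T+\Delta)
&\leq L\sum_{i\leq h}\E_{V_i}R_{V_i\Pi_iS_0}\big(\Pi_i(T+\Delta)\Pi_i\big)\\
&\leq CL\sum_{i\leq h}(1+\delta_i)\,\Gamma^k_{S_0}(B_i)
\ \leq\ CL\,\Gamma^k_{S_0}(A)\sum_{i\leq h}(1+\delta_i).
\end{align*}
Averaging over the blocks yields $\E R_{VUS}(T+\Delta)\leq CL^52^{\Phi(k)}$.

Elementary unitaries are dense, and $R_{U'S}(T+\Delta)$ is uniformly continuous in the unitary $U'$ and the $k$-small matrix $\Delta$. So the law of $VU$ can be replaced by an elementary probability on elementary unitaries, changing the expectation by less than $1$ for all $\Delta$ at once. Lemma \ref{lmm:select} now applies with $v(k)=CL^52^{\Phi(k)}$, which proves (b).
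\end{proof}

\subsection{Gaussian Width and Codebooks}

\begin{cor}\label{cor:width}
Relativized to a source $\sigma$, every elementary set $S$ with $\I(\code S;\ch)\leq k$ has
$$\D(S|\sigma)\geq\log(1+2^{-k}W(S))-O(\log(k+2)).$$
Suppose that $\varepsilon_{r-1}\geq1/2$. Relativized also to $S$, this bound holds for all copies $S'$ with $\I(\code{S'};\ch)\leq k$, and some copy with $\I(\code{S'};\ch)\lea k$ attains it within $O(\log(k+2))$.
\end{cor}
\begin{proof}
For the lower bounds take $A_k=I$ in Lemma \ref{lmm:cover}. If $\varepsilon_{r-1}\geq1/2$, then $L\leq4$ and $2^{\Phi(k)}\leq2\Gamma^k_S(I)=2(1+2^{-k}W(S))$. Apply Theorem \ref{thr:main}(b).
\end{proof}

So when $\varepsilon_{r-1}\geq1/2$, the deficiency forced on copies with $O(1)$ halting information is $\log W(S)\pm O(1)$. Here are some values.
\begin{center}
\begin{tabular}{ll}
Set $S$ & $\log W(S)$, within $O(1)$\\\hline
Unit sphere of a subspace of dimension $2^m$ & $m$\\
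$2^m$ orthonormal states, $m\geq1$ & $\log m$\\
$2^m$ states with pairwise $|\braket{\phi|\psi}|^2\leq1/2$, $m\geq1$ & $\log m$\\
The torus $\{\sum_iu_i\sqrt{p_i}\ket i:|u_i|=1\}$ & $2\log\sum_i\sqrt{p_i}$
\end{tabular}
\end{center}
The first row is $\E\|Pg\|^2=\Tr P$. It replaces the term $3m-2n$ of \cite{EpsteinQO} by $m$. The next two follow from (G3), and from comparing with independent Gaussians in (G2). The last follows from $W(S)=\E(\sum_i\sqrt{p_i}|g_i|)^2$. This torus is an orbit closure of a Hamiltonian with rationally independent energies, and its entry is the R\'enyi entropy of order $1/2$ of the energy distribution.

A codebook for Schumacher compression \cite{Schu95} cannot be rotated freely, since its span must carry most of the source. The second row of the table survives this restriction. Let $M(\epsilon)$ be the least $c$ with $\varepsilon_c\leq\epsilon$. This is the optimal code dimension at error $\epsilon$.

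\begin{thr}\label{thr:schu}
Relativize to an $n$ qubit source $\sigma$ and a rational $\epsilon\in(0,1)$. For every $k\in\N$ there are $M\in[M(\epsilon),M(\epsilon/2)]$ and an elementary orthonormal basis $S$ of $\Img(P_M)$ with $\I(\code S;\ch)\lea k$ and
$$\D(S|\sigma)\leq\log(1+2^{-k}n)+\log(1/\epsilon)+O(\log(k+2)).$$
Every elementary orthonormal set $S$ with $\I(\code S;\ch)\leq k$ has
$$\D(S|\sigma)\geq\log(1+2^{-k}\ln|S|)-O(\log(k+2)).$$
\end{thr}
\begin{proof}
The lower bound is Corollary \ref{cor:width} with (G3). For the upper bound fix $k$ and an elementary test $T$. Write $M_0=M(\epsilon)$ and $M_1=M(\epsilon/2)$. Let $s'_a=s_a$ for $a\leq M_1$, and let $s'_{M_1+1}=0$. Choose $M\in[M_0,M_1]$ with probability $M(s'_M-s'_{M+1})/Z$. The normalizing constant is
$$Z=M_0s_{M_0}+\sum_{M_0<a\leq M_1}s_a\geq\varepsilon_{M_0-1}-\varepsilon_{M_1}>\epsilon/2.$$
As in \eqref{eq:flat}, $\E[P_M/M]\leq\sigma/Z\leq2\sigma/\epsilon$.

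Put $\theta=1+\Tr(TP_M)/M$ and $A=P_MTP_M+\theta P_M$. Let $S_0$ be the Fourier transform of an eigenbasis of $A$ in $\Img(P_M)$. Each $\phi\in S_0$ has $\bra\phi A\ket\phi=\Tr A/M\leq2\theta$. By (G3), $\Gamma^k_{S_0}(A)\leq4\theta(1+2^{-k}n)$. Lemma \ref{lmm:block}, applied in $\Img(P_M)$, gives a random basis $VS_0$ with
$$\E_VR_{VS_0}(T+\Delta)\leq C(1+2^{-k}n)\Big(1+\Tr\big((T+2^k\Delta)P_M\big)/M\Big).$$
For $k$-small $\Delta$, the last factor has expectation at most $5/\epsilon$ over $M$. Approximate by elementary bases as before, and apply Lemma \ref{lmm:select} with $v(k)=C(1+2^{-k}n)/\epsilon$.
\end{proof}

Let $\sigma=\rho^{\otimes n}$ for a fixed one qubit source $\rho$, and fix $\epsilon$. These codes have the optimal asymptotic rate, and $\log M=\Theta(n)$. With $O(1)$ halting information, the best codebook has maximum deficiency $\log n\pm O(1)$. With about $\log n$ bits of halting information this falls to $O(\log\log n)$. In both cases the code space contains $e_1$, which has deficiency $\Omega(n)$ because $\ket{e_1}\bra{e_1}/s_1$ is a test.

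\subsection{Possible Profiles}

For the maximally mixed source, the profile is a line of slope $-1$ followed by a floor.

\begin{prp}
If $\sigma=I/N$, then $\Phi(k)=\max\{\Phi(\infty),\log W(S)-k\}\pm O(1)$.
\end{prp}
\begin{proof}
Monotonicity in $k$ and the term $c=0$ give the lower bound. Let $j=N-c$, so that $\varepsilon_c=j/N$. A projector $E$ of rank $j$ has $W_S(E)\leq jR_S(E)$. Thus $\gamma^k_c\leq2\gamma_c^\infty$ when $j\leq2^k$.

When $j>2^k$, take $E$ Haar random. Lemma \ref{lmm:chevet} gives $\E R_S(E)\leq C(j+W(S))/N$. The law of $Eg$ is unitarily invariant, so $\E W_S(E)=jW(S)/N$. Hence $\gamma^k_c/\varepsilon_c\leq C(1+2^{-k}W(S))$, which suffices as $\Phi(\infty)\geq0$.
\end{proof}

For general sources the two kinds of width interact, and every curve allowed by the slope conditions occurs. This parallels the realization of all structure functions by Vereshchagin and Vit\'anyi \cite{VV04}.

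\begin{thr}\label{thr:curves}
Let $n\geq2$, and let $f:\{0,\dots,n\}\to\{0,\dots,n\}$ satisfy $0\leq f(k)-f(k+1)\leq1$. In dimension $(2n+3)2^n$ there are a source and an elementary set with $L=O(n)$ and $|\Phi(k)-f(k)|\lea\log n$ for all $k\leq n$.
\end{thr}
\begin{proof}
Let $J=2^n$, $\eta=2^{-3n}$ and $a_l^2=\eta2^{f(l)}$. Split the coordinates into one unit vector $w$, a space $X_*$ of dimension $J-1$, and spaces $X_0,\dots,X_n$ of dimension $2J$. Split $X_l$ into coordinate subspaces of dimension $2^l$, and let $S_l$ be the union of their unit spheres. Put
$$S=\Big\{\sqrt{1-a_l^2}\,w+a_lx\ :\ 0\leq l\leq n,\ x\in S_l\Big\}.$$
Let $\sigma$ have $2J$ eigenvalues equal to $\eta/(2J)$, and let the other $(2n+1)J$ eigenvalues be equal. We have $r=N-J+1$. So $\varepsilon_{r-1}=\eta/2$, and the ranks $j=N-c$ in the definition of $\Phi$ satisfy $j\geq J$.

If $j\geq3J$, then $\varepsilon_c\geq(1-\eta)/(2n+1)$. Also $\gamma^k_c\leq1+W(S)\leq3+2^{1-2n}N=O(1)$. If $J\leq j<3J$, then $\varepsilon_c\geq\eta/2$, and we choose a projector of rank $j$ inside $X_k\oplus X_*$. By (G3), $W(S_k)\leq2^k(1+\ln2J)$. So $\gamma^k_c\leq a_k^2(1+2^{-k}W(S_k))=O(n\eta2^{f(k)})$. Together these give $\Phi(k)\lea f(k)+\log n$.

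Now take $j=2J$, where $\varepsilon_c=\eta$, and let $E$ be any projector of rank $j$. Its trace over $\CC w\oplus X_*$ is at most $J$, so its trace over some $X_l$ is at least $J/(n+1)$. One of the coordinate subspaces of this $X_l$, with projector $P$, then has $\Tr EP\geq2^l/(2n+2)$. Hence
$$R_{S_l}(E)\geq\frac1{2n+2},\qquad W_{S_l}(E)\geq\E\|PEg\|^2\geq\frac{2^l}{2n+2}.$$
Each vector of $a_lS_l$ is half the difference of two vectors of $S$. Therefore
$$\Gamma^k_S(E)\geq a_l^2\,\Gamma^k_{S_l}(E)\geq\frac{\eta2^{f(l)}(1+2^{l-k})}{2n+2}\geq\frac{\eta2^{f(k)}}{2n+2},$$
where the last step uses the slope conditions on $f$. So $\Phi(k)\gea f(k)-\log n$.
\end{proof}

\begin{prp}\label{prp:error}
There are sources and elementary sets with $\Phi(0)\leq\log5$ and $L$ arbitrarily large, such that every copy $S'$ with $\I(\code{S'};\ch)\leq k$ has $\D(S'|\sigma)\geq\log L-k-O(\log(k+2))$.
\end{prp}
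\begin{proof}
Let $s_i$ be proportional to $4^{-i}$, and let $S=\{\sum_iu_i\sqrt{s_i}\,e_i:|u_i|=1\}$. Then $L=\Theta(N)$, and
$$\gamma_c^0\leq\Gamma^0_S(I-P_c)\leq\varepsilon_c+\Big(\sum_{i>c}\sqrt{s_i}\Big)^2\leq5\varepsilon_c.$$
For any unitary $U$, the matrix $Z=\sigma^{-1/2}U\sigma^{1/2}$ has $|\det Z|=1$. The Hadamard and AM--GM inequalities give $\sum_i\|Ze_i\|\geq N$. So the test $A=\sigma^{-1}/N$ has
$$W_{US}(A)=\frac1N\,\E\Big(\sum_i|\bra gZ\ket{e_i}|\Big)^2\geq\frac\pi{4N}\Big(\sum_i\|Ze_i\|\Big)^2\geq\frac{\pi N}4.$$
Apply Lemma \ref{lmm:cover}.
\end{proof}

\section{Discussion}

The classical outlier theorem uses one feature of a set, its size. In Hilbert space there are two natural readings of size $2^m$, a subspace and a basis, and they force outliers on exponentially different scales. In Schumacher compression, states of linear deficiency can be confined to superpositions of codewords. A sender who uses only the codewords of Theorem \ref{thr:schu} meets outliers of logarithmic size.

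Two questions remain. The first is whether a finer geometric invariant removes the term $\log L$, which Proposition \ref{prp:error} shows cannot be dropped for $\Phi$. The second concerns sets of mixed states. Our converse depends on Lemma \ref{lmm:chevet}, which is a statement about vectors, and we do not know the profile in that setting.

\end{document}
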